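\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\R{{\mathbf{R}}}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cF{{\mathcal F}}
\newcommand\cH{{\mathcal H}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\title{A lower bound for nonquadratic minimization
with clustered eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the guarantee that linear conjugate gradient derives from
clustered eigenvalues cannot be extended to nonquadratic functions at
the cost of an absolute constant factor. We consider smooth functions
whose Hessian eigenvalues lie, at every point, in a fixed union $S$ of
$m$ intervals. For suitable very wide and very widely separated
intervals, and in high dimension, minimizing such functions requires
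$\Omega((1+c)^m)$ times as many evaluations as conjugate gradient needs
on the worst quadratic with eigenvalues in $S$. Here $c>0$ is an
absolute constant. The bound applies to randomized algorithms and to
oracles that return derivatives of all orders.
\end{abstract}

\section{Clustered eigenvalues}

Let $S\subset(0,\infty)$ be compact, and let $\cF(S)$ be the class of
$C^\infty$ functions $f:\R^\nu\to\R$ such that all eigenvalues of
$\nabla^2f(x)$ lie in $S$ for every $x$. We write $f^*$ for the minimum
of $f$. Let $D(S)$ be the least degree of a real polynomial that equals
$1$ at the origin and has absolute value less than $1/2$ on $S$. If
$f\in\cF(S)$ is quadratic, then $kD(S)$ iterations of linear conjugate
gradient reduce $f-f^*$ by a factor of at least $4^k$ (see \cite{GVL}).
Polynomial bounds of this kind are essentially optimal for quadratics
in high dimension \cite{Nem}.

Vavasis \cite{Vav} obtained conjugate gradient from steepest descent by
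iterated change of basis. His algorithm is defined for any
differentiable $f$, but his explanation of how it profits from the
distribution of eigenvalues is confined to quadratics. This raises the
question of how much of that profit can survive. Is there a method,
his or any other, that needs only $O(D(S))$ evaluations per digit on
all of $\cF(S)$?

When $S$ is an interval, Nesterov's method does this \cite{Nes}. Karimi
and Vavasis \cite{KV} attain the same order with a method that reduces
to conjugate gradient on quadratics. Drori and Taylor \cite{DT} showed
that on a wide interval the optimal nonquadratic rate is slower than
the quadratic rate by a factor of about two. For several intervals,
Goujaud et al.\ \cite{GSDTP} extend quadratic rates to a neighborhood
of the minimizer. Oymak \cite{Oym} has a global result for two clusters
attached to fixed, weakly coupled subspaces. The closest work is that
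of Kelner et al.\ \cite{BSLS}. They match the quadratic complexity, up
to logarithmic factors, for sums of $m$ functions on orthogonal
subspaces, with $m$ treated as a constant. Their lower bound, like the
recent one in \cite{SZZ} for two intervals of opposite sign, comes from
polynomial approximation and so does not separate general functions
from quadratics.

We answer the question in the negative. A \emph{query} returns the
value and all derivatives of $f$ at one point.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
$$S=[1/2,7]\cup[a_2,b_2]\cup\cdots\cup[a_m,b_m],$$
where each of $a_2,b_2,\ldots,a_m,b_m$ is sufficiently large in terms
of those before it, and let $\nu$ be sufficiently large in terms of
$S$. Consider any deterministic or randomized algorithm that makes at
most
$$\tfrac13(1+c)^{m-1}D(S)$$
queries. Then there is an $f\in\cF(S)$ for which, with probability at
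least $0.9$, the output $v$ satisfies
$f(v)-f^*>\frac1{16}(f(0)-f^*)$.
\end{theorem}

The algorithm may depend on $S$ and $\nu$. Conjugate gradient achieves
the stated reduction on every quadratic in $\cF(S)$ within $2D(S)$
iterations. Thus no bound of the form ${\rm poly}(m)D(S)$ holds for
general functions.

The proof adds one cluster at a time. Each coordinate that an algorithm
must discover is replaced by a long line of masses and springs, which
has to be traversed one node per query. With linear springs, the
admissible length of the line matches the growth of $D(S)$.
Section~\ref{sec:string} constructs nonlinear springs that permit a
longer line. They work only when the variables further down the line
are not negligible. Section~\ref{sec:basis} uses a slowly varying
change of basis to route around those that are not working. This is
what allows the gains from different clusters to be multiplied.

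Several of the tools are old. Functions that reveal one coordinate per
query appear in \cite{Nes}, and hiding them by a random rotation is the
technique of \cite{WS,CDHS}. Lengthening such a function by delays
along a path is used for distributed algorithms in \cite{Sca}.
Rotations that vary slowly with the logarithm of a distance go back to
John \cite{John}.

\section{Chains}

In this section we define the objects on which the induction operates.
We write $H[v]$ for $v^THv$, and $p_{\ge t}$ for
$(p_t,p_{t+1},\ldots)$.

A function $\Phi(r,p)$ of $r>0$ and a vector $p$ is \emph{homogeneous}
if it is $C^\infty$ and $\Phi(tr,tp)=t^2\Phi(r,p)$ for $t>0$. Euler's
identity then gives $|\nabla\Phi|\le\|\nabla^2\Phi\|\,|(r,p)|$. It is
\emph{regular} if, in addition, its Hessian in $(r,p)$ is bounded.

A function is \emph{causal} in the blocks $p=(p_0,\ldots,p_N)$ if, for
each $t\ge1$,
$$\nabla_{p_t}\Phi=0\quad\mbox{wherever}\quad p_{\ge t}=0.$$
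Functions of $(r,p_0)$ are causal, and so are quadratic forms in a
single block. A smooth function of causal functions is causal.
Causality is also preserved when each block is replaced by a linear
function of a new block.

A \emph{chain of length $N$} consists of Euclidean spaces
$X_0,\ldots,X_N$, possibly trivial, and a regular causal function
$\Phi$ of the blocks
$$p_t=(\xi_t^+,x_t,\xi_{t+1}^-)\in\R\times X_t\times\R,$$
where $\xi_0^+$ and $\xi_{N+1}^-$ are omitted. For
$x=(x_0,\xi_1,x_1,\ldots,\xi_N,x_N)$, let $Ex$ be the vector $p$ with
$\xi_t^-=\xi_t^+=\xi_t$. We call the $\xi_t$ \emph{links} and the $x_t$
\emph{private variables}. The objective function of the chain is
$$f(x)=\Phi(1,Ex)+|x|^2/2 .$$

From now on, $S$ is a compact subset of $[1/2,\infty)$ containing
$[1/2,7]$. A chain is \emph{hard for $S$} if the following conditions
hold.
\begin{enumerate}
\item[(H1)] The eigenvalues of $I+E^T\nabla_p^2\Phi(r,p)E$, for all $r$
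and $p$, lie in one compact subset of the interior of $S$.
\item[(H2)] The minimizer $x^*$ of $f$ satisfies $|x_N^*|>1/4$ and
$f(0)-f(x^*)<1/4$.
\end{enumerate}
Note that (H1) is required even when $p$ is outside the range of $E$.

The induction starts from $N=1$, $X_0=\{0\}$, $X_1=\R$ and
\begin{equation}\label{eq:base}
\Phi=-r\xi_1^-+(2\xi_1^+-x_1)^2/2 .
\end{equation}
Here the eigenvalues are $1$ and $6$, the minimizer is $(1/3,1/3)$, and
$f(0)-f^*=1/6$. Hence this chain is hard for $[1/2,7]$.

For $0<\delta\le1$, a \emph{$\delta$-cutoff} is a nonincreasing
$C^\infty$ function $\beta$ on $[0,\infty)$ that equals $1$ near $0$,
has support in $[0,\delta)$, and satisfies
$|t\beta'(t)|+|t^2\beta''(t)|\le\delta$. One is obtained by applying a
fixed smooth step to $(\log t)/M$ with $M$ large. The derivatives with
respect to $(r,v)$ satisfy
\begin{equation}\label{eq:cutoff}
|\nabla\beta(|v|/r)|\le C\delta/|v|,\qquad
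\|\nabla^2\beta(|v|/r)\|\le C\delta/|v|^2 .
\end{equation}

The next lemma allows us to work on a cone rather than on the whole
space.

\begin{lemma}\label{lem:cone}
Let $R\ge1$, and let $F(r,P)$ be homogeneous with
$\|\nabla^2F\|\le C_1$ on the cone $|P|\le Rr$. Put
$\varrho=(r^2+|P|^2/R^2)^{1/2}$. Then $F(\varrho,P)$ is a regular
function of $(r,P)$, and its Hessian in $P$ is within $5C_1/R$ of
$(\nabla_P^2F)(\varrho,P)$. For $r=1$ and $|P|\le C_2\le R$, its value
and its gradient in $P$ are within $C(C_1,C_2)/R$ of those of $F(1,P)$.
\end{lemma}
\begin{proof}
The point $(\varrho,P)$ lies in the cone, so
$|\partial_rF|\le2C_1R\varrho$ there. We also have
$$|\nabla\varrho|\le1,\quad\|\nabla^2\varrho\|\le\frac1\varrho,\quad
|\nabla_P\varrho|\le\frac1R,\quad
\|\nabla_P^2\varrho\|\le\frac1{R^2\varrho},\quad
\varrho-r\le\frac{|P|}R .$$
All the assertions follow from the chain rule.
\end{proof}

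\section{A nonlinear string}\label{sec:string}

A \emph{string} is a vector $u=(u_0,\ldots,u_n)$ with the norm
$\|u\|^2=\sum u_j^2/(n+1)$. Its \emph{slopes} are
$z_j(u)=\sqrt n\,(u_j-u_{j-1})$ for $1\le j\le n$. The energy of linear
springs satisfies
$$(u_n-u_0)^2\le|z(u)|^2\le4n(n+1)\|u\|^2 .$$
In this section we find a causal energy whose Hessian raises the lower
bound by a larger factor than the upper bound. For the constant $\tau$
of the next lemma, put
$$\alpha=1+\tau/2,\qquad
Q_\gamma(u)=\gamma(u_n-u_0)^2+\frac\tau8|z(u)|^2 .$$

\begin{lemma}\label{lem:string}
There are absolute constants $\tau\in(0,1)$, $K$ and $C$ as follows.
For every $\Lambda\ge1$ and every sufficiently large multiple $n$ of
$2^K$, there is a regular function $\phi(r,z,w)$, with $z\in\R^n$ and
$w$ in any Euclidean space, having these properties.
\begin{enumerate}
\item[(a)] It depends on $w$ only through $|w|$, and
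$\partial\phi/\partial z_j=0$ wherever $z_{\ge j}=0$ and $w=0$.
Moreover, $0\le\phi\le|z|^2$ and $\|\nabla^2\phi\|\le C$.
\item[(b)] At every point, $M=\nabla_z^2\phi$ satisfies, for all
strings $u$,
$$Q_{1/2}(u)\le M[z(u)]\le(4+\tau)n(n+1)\|u\|^2 .$$
\item[(c)] At points where $r+|z|\le\Lambda|w|$, we have
$M[z(u)]\ge Q_\alpha(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants $C$ in this proof are independent of $K,\tau,\Lambda,n$. For
each level $i=1,\ldots,K$, partition $\{1,\ldots,n\}$ into consecutive
intervals $I$ of length $2^i$. The notation $I'>I$ refers to later
intervals of the same level. Define
$$e_I=|z_I|^4,\qquad \sigma_I=|w|^4+\sum_{I'>I}e_{I'} .$$
Fix a smooth $\chi:[0,\infty]\to[0,1]$ that is $0$ on $[0,1]$ and $1$
on $[2,\infty]$. Let $\beta$ be a $\delta$-cutoff with
$\delta=1/(n\Lambda)$. We take $\phi=|z|^2/2+\tau h$, where
$$h=\frac1K\sum_I\frac{(\sum_{j\in I}z_j)^2}{2|I|}\,
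\chi\Big(\frac{\sigma_I}{e_I}\Big)
\Big(1-\beta(\sigma_I^{1/4}/r)\Big)$$
and the sum runs over all levels.

The term indexed by $I$ vanishes near any point with $\sigma_I=0$, so
$h$ is smooth. Suppose $z_{\ge j}=0$ and $w=0$. Then the terms whose
interval contains or follows $j$ vanish nearby, and the remaining terms
are even in $z_j$. Also, $0\le h\le|z|^2/2$. This proves (a), except
for the Hessian bound.

\emph{The Hessian of $h$.} Call $I$ \emph{active} if
$e_I<\sigma_I<2e_I$. Let dots denote derivatives along a straight line.
For active $I$, put
$$Y^2=|\dot z_I|^2+\sum_{I'>I}(e_{I'}/\sigma_I)^{1/2}|\dot z_{I'}|^2,$$
with $w$ counted as a final interval. By Cauchy--Schwarz,
$$|\dot e_I|+|\dot\sigma_I|\le Ce_I^{3/4}Y,\qquad
|\ddot e_I|+|\ddot\sigma_I|\le Ce_I^{1/2}Y^2 .$$
Hence the term indexed by $I$, without its last factor, has first
derivative $O(e_I^{1/4}Y)$ and second derivative $O(Y^2)$.

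The last factor obeys \eqref{eq:cutoff} with $\sigma_I^{1/4}$ in place
of $|v|$. A term vanishes unless $e_I\le\sigma_I$, so differentiating
this factor adds $O(\delta)$ to its Hessian, whether or not $I$ is
active. There are at most $n$ terms. Therefore
\begin{equation}\label{eq:hess}
\Big|\ddot h-\frac1K\sum_I\frac{g_I}{|I|}
\Big(\sum_{j\in I}\dot z_j\Big)^2\Big|
\le\sum_j\omega_j\dot z_j^2+C(\dot r^2+|\dot w|^2).
\end{equation}
Here $g_I=1-\beta(\sigma_I^{1/4}/r)$ if $\sigma_I\ge2e_I$ and $g_I=0$
otherwise, while
$$\omega_j=\frac CK\Big(1+\sum_{I\ni j}\omega_I\Big),\qquad
\omega_I=1_{\{I\ {\rm active}\}}+
\sum_{I'<I,\ I'\ {\rm active}}(e_I/\sigma_{I'})^{1/2}.$$

\emph{The weights are bounded and small on average.} We claim that, for
every interval $W$ of level $K$,
\begin{equation}\label{eq:weights}
\max_j\omega_j\le C,\qquad
\frac1{|W|}\sum_{j\in W}\omega_j\le\frac C{\sqrt K}.
\end{equation}
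First observe that
\begin{equation}\label{eq:geom}
I'<I\ \mbox{ and }\ \sigma_I<2e_I\quad\mbox{imply}\quad
\sigma_{I'}\ge\sigma_I+e_I\ge\tfrac32\sigma_I .
\end{equation}
Thus the sum in $\omega_I$ is at most $C$ times its last term. For
fixed $I'$ we have $\sum_{I>I'}e_I/\sigma_{I'}\le1$. It follows that
$\omega_I\le C$. It also follows that the mean of $\omega_I^2$ over the
level-$i$ intervals in $W$ is at most $C(\kappa_i+2^{i-K})$, where
$\kappa_i$ is the fraction of those intervals that are active. By
Cauchy--Schwarz, it remains to prove $\sum_i\kappa_i\le C$.

Suppose $I'\subset I$ are both active and their levels differ by
$d\ge1$. Then
$$2^{-d}\sigma_I\le\sigma_{I'}<2e_{I'}\le2e_I<2\sigma_I,$$
where the first inequality is Cauchy--Schwarz on each interval after
$I$. By \eqref{eq:geom}, a given $I$ contains at most $Cd$ such $I'$.
They cover a fraction at most $Cd2^{-d}$ of $I$. Let $A(j)$ be the
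number of active intervals containing $j$. Counting nested pairs and
using $\sum d2^{-d}<\infty$, we find that the mean of $A^2$ over $W$ is
at most $C$ times the mean of $A$. Hence the mean of $A$, which is
$\sum_i\kappa_i$, is at most $C$. This proves \eqref{eq:weights}. In
particular, $\|\nabla^2h\|\le C$.

\emph{Proof of (b).} The lower bound holds for small $\tau$ because
$M\succeq(1-C\tau)I$. For the upper bound, let $v=\sqrt n\,u$,
$\dot z_j=v_j-v_{j-1}$ and $s_j=v_j+v_{j-1}$. Then
$|\dot z|^2\le4|v|^2-|s|^2$. The inner sums in \eqref{eq:hess}
telescope, so the terms containing $g_I$ total at most $4|v|^2/K$.
Since $\big||v_j|-|v_{j-1}|\big|\le|s_j|$, each $W$ satisfies
$$\max_{j\in W}\dot z_j^2\le
8\cdot2^{-K}\sum_{j\in W}v_j^2+8\cdot2^K\sum_{j\in W}s_j^2 .$$
Combining this with \eqref{eq:weights} yields
$$M[\dot z]\le(4+C\tau/\sqrt K)|v|^2-(1-C\tau4^K)|s|^2 .$$
This is at most $(4+\tau)|v|^2$ if $K$ is large and then $\tau$ is
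small.

\emph{Proof of (c).} Now $\beta(\sigma_I^{1/4}/r)=0$ and
$|w|^4\le\sigma_I\le(1+\Lambda^4)|w|^4$. By \eqref{eq:geom}, we have
$g_I=1$ for all but $C\log(2\Lambda)$ intervals of each level. Let
$\one$ be the vector of ones. For large $K$ and then large $n$,
$$\nabla_z^2h[\one]\ge n-C2^K\log(2\Lambda)-Cn/\sqrt K\ge3n/4 .$$
Put $M'=M-(\tau/8)I$. For small $\tau$, this matrix is positive
definite and
$$(M')^{-1}[\one]\le n(1-5\tau/8+C\tau^2)\le n/\alpha .$$
By Cauchy--Schwarz,
$n(u_n-u_0)^2=(\one^Tz(u))^2\le(n/\alpha)M'[z(u)]$, which is (c).
\end{proof}

\section{Change of basis among copies}\label{sec:basis}

Property (c) above is lost when $w$ is very small. We will take $w$ to
be a multiple of variables further down the chain, so many consecutive
strings can lose it at once. In this section we distribute those
strings among different copies of the chain.

Let $\Phi$ be the function of a chain of length $N$. Take copies
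$p^0,\ldots,p^N$ of its argument $p$, and group them as
$$q_0=p_0^0,\qquad q_s=(p_s^0,p^s)\quad(1\le s\le N).$$
Thus the whole of copy $s$ belongs to block $s$. Put
$T_s=|q_{\ge s}|$.

Given angles $\theta_1,\ldots,\theta_N$, let $R_s$ be the rotation of
$\R^{N+1}$ through $\theta_s$ in the plane of coordinates $0$ and $s$.
Put $U_0=I$ and $U_s=U_{s-1}R_s^{-1}$. Let $U_\theta$ be the orthogonal
map that applies $U_{s-1}$ to the $N+1$ copies of $\xi_s^-$, applies
the same $U_{s-1}$ to the copies of $\xi_s^+$, and applies $U_s$ to the
copies of $x_s$.

\begin{lemma}\label{lem:basis}
There is a constant $C_1$, depending only on $\Phi$, as follows. For
every $R\ge1$ there are $\delta_*>0$ and a homogeneous function
$\Psi(r,q)$, causal in $q_0,\ldots,q_N$, having these properties at
each point with $|q|\le Rr$.
\begin{enumerate}
\item[(a)] $\|\nabla^2\Psi\|\le C_1$.
\item[(b)] There are angles $\theta_s$ and values $H^0,\ldots,H^N$ of
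$\nabla_p^2\Phi$ such that
$$\Big|\nabla_q^2\Psi[v]-\sum_{k=0}^NH^k[(U_\theta v)^k]\Big|
\le|v|^2/R\qquad\mbox{for all }v.$$
Moreover, $\theta_s=\pi/2$ whenever $T_s<\delta_*r$.
\item[(c)] Where $T_N>r/R$, all the angles vanish and
$\Psi-\Phi(r,p^0)$ is a fixed quadratic form in $p^1,\ldots,p^N$.
\end{enumerate}
Furthermore, $\Psi(r,0)=\Phi(r,0)$.
\end{lemma}

\begin{proof}
Take $\delta\le1/R$ and two $\delta$-cutoffs with $\beta_1=1$ on the
support of $\beta_2$. Choose $\delta_*$ so that $\beta_2=1$ on
$[0,\delta_*]$. Define
$$\theta_s=\frac\pi2\beta_2(T_s/r),\qquad
A_k=\nabla_p^2\Phi\big(r,\ \beta_1(T_k/r)\,p^0_{<k}\big),$$
where $p^0_{<k}$ is padded with zeros. Obtain $\tilde p$ by applying
$R_s$ to the copies of $\xi_s^+$, for each $s$. This rotation acts
within the block $q_s$. Set
$$\Psi=\Phi(r,\tilde p^0)+\frac12\sum_{k=1}^NA_k[\tilde p^k].$$
Property (c) and the last assertion are immediate.

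To check causality, suppose $q_{\ge t}=0$ and change $q_t$ by a vector
of size $\eps$. Every $T_s^2$ changes by $O(\eps^2)$. So do
$\tilde p^0_s$, $\tilde p^s$ and $A_s$ for $s<t$. The vectors
$\tilde p_t^0$ and $\tilde p^t$ move from zero by $O(\eps)$. Since
$\Phi$ is causal, $\Psi$ changes by $O(\eps^2)$.

Next we show that treating the $\theta_s$ and $A_k$ as constants
changes $\nabla^2\Psi$ by only $O(\delta)$. The implied constants may
depend on $\Phi$ and $R$. By \eqref{eq:cutoff}, the variation of
$\theta_s$ contributes $O(\delta)$ to the first derivatives of the two
rotated entries, and $O(\delta/T_s)$ to their second derivatives. In
$\nabla^2\Psi$, the latter are multiplied by entries of
$\nabla_{p_s}\Phi(r,\tilde p^0)$ and $A_s\tilde p^s$. Both vectors are
$O(T_s)$, the first by causality and the bound on $\nabla^2\Phi$.

The matrix $A_k$ is constant where $T_k\ge\delta r$. Elsewhere we write
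it as $\nabla_p^2\Phi(1,\beta_1p^0_{<k}/r)$. Its argument lies in a
compact set, so $\nabla A_k=O(\delta/T_k)$ and
$\nabla^2A_k=O(\delta/T_k^2)$. Since $|\tilde p^k|\le T_k$, these
contributions are also $O(\delta)$. With the $\theta_s$ and $A_k$ held
constant, the Hessian is bounded independently of $R$. Thus (a) holds
for small $\delta$.

If all the angles vanish, (b) follows as well. Otherwise, let $s_0$ be
the first index with $\theta_{s_0}\ne0$, and let
$H=\nabla_p^2\Phi(r,p^0_{<s_0})$. For $k\ge s_0$ we have
$\beta_1(T_k/r)=1$. Since $T_{s_0}\le\delta r$, these $A_k$, and also
$\nabla_p^2\Phi(r,\tilde p^0)$, are within $O(\delta)$ of $H$. Put
$H^k=H$ for $k\in\{0,s_0,\ldots,N\}$ and $H^k=A_k$ otherwise. Then
$$\nabla_q^2\Psi[v]=\sum_kH^k[\tilde v^k]+O(\delta)|v|^2,$$
where $\tilde v$ is formed from $v$ with the same rotations $R_s$.

For $t\ge s_0$, differentiate the identity $\nabla_{p_t}\Phi=0$ along
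the subspace $p_{\ge t}=0$. This shows that $H$ couples block $t$ to no
earlier block. Hence each block $t\ge s_0$ is uncoupled from all the
others. Moreover, $U_t=I$ for $t<s_0$, and every $U_t$ mixes only
copies with $H^k=H$. The last sum is therefore unchanged if we apply
$U_t$ to the copies of block $t$, for every $t$. Since
$U_tR_t=U_{t-1}$, this carries $\tilde v$ to $U_\theta v$, and (b)
follows for small $\delta$.
\end{proof}

\section{Adding a cluster}

In this section we carry out the induction step. Throughout, put
$$\ell(a,b)=\tfrac12\sqrt{b/a}\,\log a .$$

\begin{theorem}\label{thm:step}
There is an absolute constant $c>0$ as follows. Suppose a chain of
length $N$ is hard for $S$. If $a$ is sufficiently large, and $b$ is
sufficiently large in terms of $a$, then some chain of length at least
$(1+2c)\ell(a,b)N$ is hard for $S\cup[a,b]$.
\end{theorem}

We first describe the object that replaces a link. For a small absolute
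constant $\eta>0$, set
$$G=\frac a{1+0.4\tau},\qquad\Gamma=\frac G{\eta^2},\qquad
J=\Big\lfloor\frac{(1-\eta)\log G}{2\eta}\Big\rfloor .$$
A \emph{bead} is a sequence $u=(u^1,\ldots,u^{2J})$ of strings, with
$\|u\|^2=\sum\|u^i\|^2$. The strings have masses
$\mu_{J+i}=\mu_{J+1-i}=\mu e^{-2\eta i}$ for $1\le i\le J$, where $\mu$
makes the total mass $1$. The numbers $u^i_j/\sqrt{\mu_i}$ are the
\emph{displacements}. A bead is \emph{rigid} if all displacements have
a common value $\xi$, in which case $\|u\|=|\xi|$. Let $\bar u$ be the
orthogonal projection of $u$ on the rigid beads.

Let $\Delta_i$ be the first displacement of string $i+1$ minus the last
displacement of string $i$. Given $\alpha_i\in\{\alpha,1/2\}$, define
the energy
\begin{equation}\label{eq:bead}
\cB(u)=\Gamma\sum_{i=1}^{2J}Q_{\alpha_i}(u^i)
+\frac\Gamma\eta\sum_{i=1}^{2J-1}\max(\mu_i,\mu_{i+1})\Delta_i^2 .
\end{equation}
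We call string $i$ \emph{weak} if $\alpha_i=1/2$. The terms of the
second sum are the \emph{joints}.

\begin{lemma}\label{lem:bead}
For a sufficiently small absolute $\eta$, large $G$ and all $n$, every
displacement of $u-\bar u$ has square at most $CG^{-\eta}\cB(u)$, where
$C$ depends only on $\eta$. If at most two strings are weak, then also
$$\cB(u)\ge(1+0.45\tau)G\|u-\bar u\|^2 .$$
\end{lemma}

\begin{proof}
The total variation of the displacements is at most
$\sum|z(u^i)|/\sqrt{\mu_i}+\sum|\Delta_i|$. By Cauchy--Schwarz, its
square is at most $C\Gamma^{-1}\cB(u)\sum1/\mu_i$. We have
$\sum1/\mu_i\le CG^{1-\eta}$, and the displacement of $\bar u$ is a
weighted mean of those of $u$. This proves the first assertion.

For the second, consider the right half of the bead. Let $\cB_+$ be its
energy, including half of the central joint. Let $v_0$ be the mean of
the two displacements at that joint, and let $v_i$ be the first
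displacement of string $J+i$. Put $\rho_0=1/\alpha+\eta$ and
$\rho_i=1/\alpha_{J+i}+\eta$ for $i\ge1$. Applying Cauchy--Schwarz to
each string and the joint after it gives
$$\cB_+\ge\Gamma\mu|y|^2,\qquad\mbox{where}\quad
y_i=e^{-\eta i}(v_{i+1}-v_i)/\sqrt{\rho_i}\quad(0\le i<J).$$
On the other hand,
$$e^{-\eta i}(v_i-v_0)=\sum_{k<i}e^{-\eta(i-k)}\sqrt{\rho_k}\,y_k .$$
The kernel has $\ell^1$ norm at most $1/\eta$ and $\ell^2$ norm at most
$\eta^{-1/2}$. Use Young's inequality for the indices $k$ that are not
weak, and the $\ell^2$ bound for the at most two others. This yields
$$\sum_{i=1}^J\mu_{J+i}(v_i-v_0)^2\le
\big(1/\alpha+O(\sqrt\eta)\big)\cB_+/G .$$
The left half is symmetric. Replacing each string by the constant value
at its inner end changes $u$ by a vector of squared norm at most
$\sum|z(u^i)|^2=O(\eta^2)\cB(u)/G$. Hence the squared distance from $u$
to the rigid bead with displacement $v_0$ is at most
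$(1/\alpha+O(\sqrt\eta))\cB(u)/G$. Since $\alpha=1+0.5\tau$, the result
follows for small $\eta$.
\end{proof}

We fix $\eta$ so small that, in addition, the equation
\begin{equation}\label{eq:c}
1+3c=(1-\eta)\sqrt{\frac{1+0.4\tau}{1+0.3\tau}}
\end{equation}
defines a positive $c$.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $\Phi$ and $f$ belong to the given chain. Let $n$ be the largest
multiple of $2^K$ with $(4+1.2\tau)\Gamma n^2\le b$. We choose $G$
large, then a parameter $R$ large, and then $n$ large. Constants $C_G$
may depend on the given chain and on $G$, but not on $R$ or $n$.

\emph{Construction.} Replace each link $\xi_t$ by a bead, and number
the resulting $N_1=2JN$ strings consecutively. Evaluate $\Phi$ with
$\xi_t^-$ and $\xi_t^+$ replaced by the first and last displacements of
bead $t$, and add half the sum of all joints. Call the result $\Phi_1$.
It involves only $r$, the private variables and the two end entries of
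each string. It is the function of a chain of length $N_1$, with the
end entries of string $s$ in the roles of $\xi_s^-$ and $\xi_s^+$.
Note that $\Phi_1$ does not depend on $n$. Apply Lemma~\ref{lem:basis}
to it to obtain $\Psi$ and $\delta_*$. Take $\phi$ from
Lemma~\ref{lem:string} with $\Lambda=R(1+R)/\delta_*$.

The variable $x$ of the new chain consists of $N_1+1$ copies of all the
strings and private variables. Let $u^k_s$ denote string $s$ in copy
$k$. The new links are the entries of the strings of copy $0$, in
order, divided by $\sqrt{n+1}$ to make the norm Euclidean. For $s\ge1$,
all of copy $s$ is placed in the private space that follows string
$s$.

Each entry of a string in copy $0$ now has two instances
$u^\pm_{s,j}$. For this copy, we use $u^-_{s,0}$ and $u^+_{s,n}$ as the
end entries in $q$, and we put
$z_{s,j}=\sqrt n\,(u^-_{s,j}-u^+_{s,j-1})$. The successive blocks of
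$$P=(q_0,\ z_{1,1},\ldots,z_{1,n},\ q_1,\ z_{2,1},\ldots,z_{2,n},\ q_2,
\ \ldots,\ q_{N_1})$$
are then linear functions of the successive blocks of the new chain.
With $\varrho$ as in Lemma~\ref{lem:cone}, define
\begin{align*}
F(r,P)&=\Psi(r,q)+\Gamma\sum_{s=1}^{N_1}\phi(r,z_s,q_{\ge s}/R),\\
\Phi'&=F(\varrho,P)+\frac\Gamma2\sum_{k\ge1}\sum_sQ_\alpha(u^k_s).
\end{align*}
By Lemma~\ref{lem:string}(a) and Lemma~\ref{lem:basis}, $F$ is causal
and $\|\nabla^2F\|\le C_G$ on the cone $|P|\le Rr$. Hence $\Phi'$ is
regular and causal. Let $f'$ be its objective function.

The new length is $2J(n+1)N$. As $a$ and $b/a$ tend to infinity,
\eqref{eq:c} gives $2J(n+1)/\ell(a,b)\to1+3c$. So the length is as
claimed.

\emph{Verification of (H1).} Fix any argument of $\Phi'$, and let
$\cA(x)$ be the quadratic form of the matrix in (H1). Write $P(x)$ and
$q(x)$ for the vectors determined by $x$ when the two instances of each
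link agree. Take the angles and the matrices $H^k$ from
Lemma~\ref{lem:basis}(b) at $(\varrho,q)$.

Obtain $y$ from $x$ by applying $U_{s-1}$ to the copies of the entire
string $s$, and $U_s$ to the copies of any old private variable that
follows it. This map is orthogonal, and $q(y)=U_\theta q(x)$. By
Lemmas~\ref{lem:cone}--\ref{lem:basis},
\begin{equation}\label{eq:A}
\cA(x)=|y|^2+\sum_kH^k[q(y)^k]+\Gamma\sum_s\Big(M_s[z(u^0_s)]
+\sum_{k\ge1}Q_\alpha(u^k_s)\Big)+{\rm err},
\end{equation}
where $|{\rm err}|\le C_G|P(x)|^2/R$. Here $M_s$ is the Hessian in $z$
of the $s$th $\phi$-term, and the $u_s^k$ are the strings of $x$.

We bound the terms in parentheses from below using the strings of $y$.
Let $s_1$ be the first index with $T_{s_1}<\delta_*\varrho$, or
$N_1+1$ if there is none. A sum of one quadratic form over all copies
is invariant under $U_{s-1}$. There are three cases.
\begin{itemize}
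\item If $s<s_1$, then Lemma~\ref{lem:string}(c) applies by the choice
of $\Lambda$. We obtain $Q_\alpha$ in every copy of $y$.
\item If $s=s_1$, then Lemma~\ref{lem:string}(b) gives $Q_{1/2}$ in
every copy of $y$.
\item If $s>s_1$, then $\theta_{s-1}=\pi/2$, and the earlier rotations
fix coordinate $s-1$. So $u_s^0$ is, up to sign, string $s$ in copy
$s-1$ of $y$. We obtain $Q_{1/2}$ in that copy and $Q_\alpha$ in the
others.
\end{itemize}
Thus \emph{each copy of $y$ has at most two weak strings}.

Let $\cB(y)$ be the total energy \eqref{eq:bead} with these weak
strings. Let $\bar y$ be the projection of $y$ that makes every bead
rigid. Identify each copy $\bar y^k$ isometrically with a vector of the
old chain. Lemma~\ref{lem:bead} gives
\begin{equation}\label{eq:gap}
\cB(y)\ge(1+0.45\tau)G|y-\bar y|^2 .
\end{equation}
Each $H^k[q(y)^k]$ consists of the joints of copy $k$ and a value of
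$\nabla_p^2\Phi$ applied to a certain vector. By Lemma~\ref{lem:bead},
the squared distance from that vector to $E\bar y^k$ is at most
$CG^{-\eta}\cB(y^k)$. Also, $|u_j|\le\|u\|+|z(u)|$ for every string, so
$|P(x)|^2\le C_G(|\bar y|^2+\cB(y))$.

Given $\eps>0$, we may therefore take $G$ and then $R$ so large that
\begin{equation}\label{eq:lower}
\cA(x)\ge\cH(\bar y)-\eps|\bar y|^2+|y-\bar y|^2+(1-\eps)\cB(y),
\end{equation}
where $\cH$ is a direct sum of forms of the old chain of the kind in
(H1). When $y=\bar y$, all strings of $x$ are constant, and
\eqref{eq:A} gives $\cA(x)\le\cH(\bar y)+\eps|\bar y|^2$.

Now apply the Courant--Fischer theorem with these two inequalities and
\eqref{eq:gap}. The lowest $\dim\bar y$ eigenvalues of $\cA$ are within
$\eps$ of those of $\cH$. The others are at least
$(1-\eps)(1+0.45\tau)G$, which exceeds $a$ for small $\eps$.

For the largest eigenvalue, use $|q(x)|^2\le2(n+1)|x|^2$,
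$|P(x)|^2\le Cn^2|x|^2$ and Lemma~\ref{lem:string}(b) in \eqref{eq:A}.
For large $n$, the form $Q_\alpha$ obeys the same upper bound as $M_s$.
Consequently, for large $R$ and $n$,
$$\cA(x)\le\big((4+\tau)\Gamma n(n+1)+C_Gn+C_Gn^2/R\big)|x|^2
\le(4+1.1\tau)\Gamma n^2|x|^2 .$$
The last coefficient is less than $b$. This proves (H1) for
$S\cup[a,b]$.

\emph{Verification of (H2).} Before choosing $G$, fix $\zeta\in(0,1)$
so that both inequalities in the old (H2) hold with margin $\zeta$. Let
$\hat x$ have copy $0$ rigid and equal to $x^*$, and all other copies
zero. Put $\|v\|_*^2=|v|^2+\cB_0(v)$, where $\cB_0$ is the total energy
with all strings weak. Let
$\Omega=\{\hat x+v:\|v\|_*\le\zeta\}$.

On $\Omega$ we have $|P|\le C_G$ and $T_{N_1}>1/4$. So
Lemma~\ref{lem:basis}(c) applies there when $R$ is large. The angles
vanish, and \eqref{eq:lower} gives $\nabla^2f'[v]\ge\|v\|_*^2/4$ on
$\Omega$.

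At $\hat x$, the joints, the $\phi$-terms and the terms of copies
$k\ge1$ vanish together with their gradients. Since $\nabla f(x^*)=0$,
Lemma~\ref{lem:cone} and the first part of Lemma~\ref{lem:bead} give
$$|f'(\hat x)-f(x^*)|\le C_G/R,\qquad
|\nabla f'(\hat x)^Tv|\le(CG^{-\eta/2}+C_G/R)\|v\|_*,$$
where $C$ depends only on the old chain. Make the last coefficient
less than $\zeta/8$. Then $f'>f'(\hat x)$ on the boundary of $\Omega$.
The minimizer of the convex function $f'$ therefore lies in $\Omega$,
and $\min f'\ge f(x^*)-\zeta/4$. Finally, $f'(0)=f(0)$, and the last
private space contains copy $0$ of the old $X_N$. This proves (H2).
\end{proof}

\section{Comparison with linear conjugate gradient}

We now check that the new cluster costs conjugate gradient only the
factor $\ell(a,b)$. The argument is the customary composition with
Chebyshev polynomials.

\begin{lemma}\label{lem:poly}
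For fixed $S$, as $a\to\infty$ and uniformly in $b\ge4a$,
$$D(S\cup[a,b])\le(1+o(1))\,\ell(a,b)\,D(S).$$
\end{lemma}

\begin{proof}
Let $\rho_k$ be the Chebyshev polynomial of degree $k$ for $[a,b]$,
normalized by $\rho_k(0)=1$. Define $\gamma\ge2\sqrt{a/b}$ by
$\tanh(\gamma/2)=\sqrt{a/b}$. Then $|\rho_k|\le1/\cosh k\gamma$ on
$[a,b]$. The roots of $\rho_k$ are positive, and their reciprocals sum
to
$$s_k=-\rho_k'(0)=k\tanh(k\gamma)/\sqrt{ab}.$$
Expanding the product over the roots shows that
$$|\rho_k(\lambda)-1+s_k\lambda|\le e^{s_k|\lambda|}-1-s_k|\lambda|.$$
Take $j=\lceil\sqrt{b/a}\,\rceil$ and
$k=\lceil\frac12\sqrt{b/a}\,(\log a+\sqrt{\log a})\rceil$. Then
$1/(2a)\le s_j\le2/a$ and $s_k\to0$. Put
$$\psi=1-\rho_k+\rho_k(1-\rho_j)/s_j .$$
Its degree is $(1+o(1))\ell(a,b)$, and $\psi(\lambda)\to\lambda$
uniformly on $S\cup\{0\}$. On $[a,b]$ we have
$|\psi-1|\le Cae^{-k\gamma}\le Ce^{-\sqrt{\log a}}$.

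Let $p$ be a polynomial attaining $D(S)$. Recall that $1\in S$ and that
$|p|<1/2$ on a neighborhood of $S$. For large $a$, the polynomial
$p(\psi(\lambda))/p(\psi(0))$ is therefore admissible for
$S\cup[a,b]$.
\end{proof}

The cubic Chebyshev polynomial shows that $D([1/2,7])\le3$. Start from
\eqref{eq:base}, and apply Theorem~\ref{thm:step} and
Lemma~\ref{lem:poly} $m-1$ times. For the sets $S$ of
Theorem~\ref{thm:main}, we obtain a hard chain of length
\begin{equation}\label{eq:length}
N\ge\tfrac13(1+c)^{m-1}D(S).
\end{equation}

\section{Arbitrary algorithms}

Group the variables of a chain as $x^t=(x_{t-1},\xi_t)$ for
$1\le t\le N$ and $x^{N+1}=x_N$. Put $g(r,x)=\Phi(r,Ex)$. Causality
implies that
\begin{equation}\label{eq:zero}
\nabla_{x^{>t}}\,g=0\quad\mbox{wherever}\quad x^{\ge t}=0 .
\end{equation}
A method that starts at zero and stays in the span of the gradients it
has seen thus has $x_N=0$ after $N$ evaluations. This already covers
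nonlinear conjugate gradient, and also BFGS and the method of
\cite{Vav} started from the identity. In this section, one more change
of basis removes the restriction on the algorithm. The following lemma
and \eqref{eq:length} complete the proof of Theorem~\ref{thm:main}.

\begin{lemma}
Suppose a chain of length $N$ is hard for $S$, and $\nu$ is
sufficiently large. For every algorithm making at most $N$ queries,
there is an $\hat f\in\cF(S)$ for which the output $v$ satisfies
$\hat f(v)-\hat f^*>\frac1{16}(\hat f(0)-\hat f^*)$ with probability at
least $0.9$.
\end{lemma}

\begin{proof}
Let $y^t=(x^t,d^t)$ for $1\le t\le N+1$, where $d^t$ has the dimension
of $x^{>t}$. Choose $\delta$-cutoffs $\beta_N,\ldots,\beta_0$ and
numbers $\delta_t>0$ such that $\beta_t=1$ on $[0,\delta_t]$ and
$\beta_{t-1}$ has support in $[0,\delta_t)$. Define
$$T_t^2=\sum_{k\ge t}\big(1-\beta_0(|y^k|/r)\big)|y^k|^2,\qquad
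\theta_t=\frac\pi2\beta_t(T_t/r).$$
Compute $\tilde x(r,y)$ as follows.
\begin{tabbing}
++++\=++\=++\=\kill
{[1]}\>$\tilde x:=x$;\\
{[2]}\>for $t=N,N-1,\ldots,1$\\
{[3]}\>\>$\tilde x^{>t}:=\tilde x^{>t}\cos\theta_t+d^t\sin\theta_t$;\\
{[4]}\>end
\end{tabbing}
For fixed angles, $\tilde x=\Pi y$, where $\Pi$ has orthonormal rows.

Suppose $\theta_t$ is not locally constant at some point. Since $T_s$
is nonincreasing in $s$, the earlier angles are then locally $0$ and
the later ones are locally $\pi/2$. Also $T_t\ge\delta_tr$, whence
$|y^{\ge t}|\le\sqrt{N+2}\,T_t$. As in Lemma~\ref{lem:basis}, the
variation of $\theta_t$ contributes $O(\delta)$ to the first
derivatives of $\tilde x^{>t}$ and $O(\delta/T_t)$ to the second. By
\eqref{eq:zero}, $\nabla_{x^{>t}}g(r,\tilde x)=O(T_t)$. Therefore
$g(r,\tilde x)$ is regular, and its Hessian in $y$ is
$\Pi^T\nabla_x^2g\,\Pi+O(\delta)$ everywhere.

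Let $V=(V_1,\ldots,V_{N+1})$ be an isometric embedding of the space of
$y$ in $\R^\nu$. Define
$$f_V(v)=g\big(\varrho,\tilde x(\varrho,V^Tv)\big)+|v|^2/2,\qquad
\varrho=\varrho(v)=(1+|v|^2/R^2)^{1/2}.$$
Take $\delta$ small and $R$ large. Since $1$ is interior to $S$,
Lemma~\ref{lem:cone} and (H1) show that $f_V\in\cF(S)$. The angles
vanish near the image under $V$ of the point $x=x^*$, $d=0$. At that
point, $f_V=f(x^*)+O(1/R)$ and $\nabla f_V=O(1/R)$. Strong convexity
and (H2) now show that the minimizer $v^*$ of $f_V$ satisfies
\begin{equation}\label{eq:min}
f_V(0)-f_V^*<1/4,\qquad|V_{N+1}^Tv^*|>1/4+2\delta_0,\qquad|v^*|<1 .
\end{equation}

Suppose $|V_{\ge t}^Tv|<\delta_0\varrho(v)$ for some $t\le N$. Near
$v$, no angle depends on $y^{\ge t}$, and $\theta_t=\pi/2$. So step [3]
discards $y^{>t}$. Hence $f_V$ agrees near $v$ with the function
$f_{V,t}$ obtained by replacing $V_{>t}$ with zero.

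Choose $V$ uniformly at random, and fix the random choices of the
algorithm. Consider the run in which query $t$ is answered using
$f_{V,t}$. Let $v_1,\ldots,v_N$ be its queries and $v_{N+1}$ its
output. Then $v_t$ depends only on $V_{<t}$. Given $V_{<t}$, each
remaining column of $V$ is uniform on the unit sphere of a subspace of
dimension at least $\nu-\dim y$. Therefore
$${\bf E}\big[\,|V_{\ge t}^Tv_t|^2\ \big|\ V_{<t}\big]\le
\frac{\dim y}{\nu-\dim y}\,|v_t|^2 .$$
We have $|v_t|\le R\varrho(v_t)$. For large $\nu$, Markov's inequality
thus shows that, with probability at least $0.9$,
$$|V_{\ge t}^Tv_t|<\delta_0\varrho(v_t)\qquad\mbox{for all }t\le N+1 .$$
On this event, the run coincides with the true run on $f_V$.

Let $v$ be its output. If $|v|\le2$, then $\varrho(v)\le2$, and
\eqref{eq:min} gives $|v-v^*|>1/4$. If $|v|>2$, then $|v-v^*|>1$. In
either case,
$$f_V(v)-f_V^*\ge|v-v^*|^2/4>1/64>\tfrac1{16}(f_V(0)-f_V^*).$$
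Averaging over the random choices of the algorithm yields a single $V$
with the required property.
\end{proof}

\section{Concluding remarks}

For one interval of eigenvalues, passing from quadratic to general
functions costs a constant factor. We have shown that, for sufficiently
wide and separated clusters, such a factor must be paid again for each
additional cluster. Consequently no nonlinear conjugate gradient or
secant method can inherit the full spectral guarantee of linear
conjugate gradient up to an absolute constant, whatever its memory or
line search.

The constant $c$ given by the proof is very small, and the endpoints of
the intervals grow very rapidly. We have not bounded the loss from
below in terms of the condition number. It would be interesting to know
the best value of $c$, and whether an exponential loss also occurs when
the clusters form a geometric progression.

\end{document}
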